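# Width Lower Bounds for High-Dimensional Neural Score Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural score matching pairs units on a narrow hidden layer of a propensity model, in the hope of finding closer pairs than a scalar score would. We determine how much any such layer can achieve. With $D$ standard Gaussian covariates and $N$ controls, the largest expected inner product between a treated unit and its match is $(1+o(1))D(1-N^{-2/D})$, over all balancing scores whose width is below a threshold. A scalar score attains this value. In high dimensions it is $2\log N$, however large $D$ is. The threshold is of order $D$ when $D\asymp\log N$ and falls to $(\log N)^{2/3}$ as $D$ grows. An arithmetic construction shows that the exponent $2/3$ is optimal when two layers may be used together.

## 1 INTRODUCTION

Two units with the same propensity score need not resemble each other, so propensity score matching behaves like random pairing in most directions of the covariate space (King and Nielsen, 2019). Clivio et al. (2022) observe that every hidden layer of a correct propensity network is a balancing score, and propose matching on such a layer. Their method uses a linear first layer of width five. They leave richer architectures, the joint use of several layers, and the choice of coarseness for future work.

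We ask how far these extensions could go. We measure how related a treated unit $X$ is to its matched control $X'$ by the *gain* $G=\mathbb E\langle X,X'\rangle$. For standardised covariates, each exactly matched covariate contributes about one to $G$ and each ignored covariate about zero.

This paper makes three contributions.

(a) We prove bounds that hold for every measurable score of width $d$, and hence for every architecture. For Gaussian covariates under strict overlap,
$$G\le 2\log N+O\big(\sqrt{d\log N}+d^{3/2}\big),$$
with no dependence on $D$. We also bound the distance within pairs for arbitrary covariate distributions.

(b) We construct a *scalar* balancing score that attains the leading term. Below a width threshold, extra coordinates therefore bring nothing to first order.

(c) We construct wider scores that locate this threshold. They show that the term $d^{3/2}$ is necessary, up to a factor $\sqrt{\log d}$.

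For $1\ll\log N\ll D$, the results compare as follows.

| Score used for matching | Best gain |
|---|---|
| Linear balancing score of width $d$ | $O(d)$ |
| Scalar score | $(2+o(1))\log N$ |
| Any score of width $o((\log N)^{2/3})$ | $(2+o(1))\log N$ |
| All covariates, through $X/\lvert X\rvert$ | order $\sqrt{D\log N}$ |

## 2 MATCHING ON A SCORE

### 2.1 Problem Setup

Covariates lie in $\mathbb R^D$ and have law $P_X$, with finite second moment. The treatment $T$ is binary, the propensity score is $e(x)\in(0,1)$, and $P_t$ is the covariate law given $T=t$. We write $|\cdot|$ for the Euclidean norm. The letters $c,C$ denote positive universal constants whose values may change.

**Definition 1.** A *score of width $d$* is a Borel map $b=(b_1,\dots,b_L)$ from $\mathbb R^D$ to $\mathbb R^{d_1}\times\dots\times\mathbb R^{d_L}$, where $\sum_l d_l=d$. Scores are compared in the norm $\|v\|=\max_l|v_l|$. We call the $b_l$ *layers*, and we call $b$ *Euclidean* if $L=1$.

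Clivio et al. use Euclidean scores. The case $L>1$ asks a match to be close in several layers at once. A score is *balancing* exactly when $e$ is a function of it (Rosenbaum and Rubin, 1983).

Draw a treated unit $X\sim P_1$ and $N\ge2$ controls from $P_0$, all independently. Let $X'$ be the control whose score is nearest to $b(X)$, with ties broken uniformly at random, and let $P'$ be its law. We assume throughout:

- **Fixed score:** $b$ does not depend on the units being matched. It may have been trained on other data.
- **Overlap:** for some $\Lambda$, both treatments have probability at least $1/\Lambda$, and $P_1(E)\le\Lambda\,(P_0(E)+1/N)$ for every Borel set $E$.

If $\eta\le e\le1-\eta$, one can take $\Lambda=\eta^{-2}$. For Gaussian covariates and a logistic model with bounded coefficient norm, one can take $\log\Lambda=O(\sqrt{\log N})$. We set
$$\kappa=4d+\log(6\Lambda^2).$$
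By *Gaussian covariates* we mean $P_X=\Gamma:=\mathcal N(0,I_D)$. Other nondegenerate Gaussian laws reduce to this one by whitening.

### 2.2 Key Concepts

The *pair distance* and the *gain* of a score are
$$\Delta(b)=\mathbb E|X-X'|^2,\qquad G(b)=\mathbb E\langle X,X'\rangle .$$

Both are tied to the sample imbalance $\hat I=|\bar X-\bar X'|^2$ reported by Clivio et al. Here the averages run over $N_t$ independent treated units and their matches, found with replacement. The differences $X_i-X_i'$ are i.i.d. given the controls, so their cross terms have nonnegative expectation and
$$\mathbb E\hat I\ge\Delta(b)/N_t.\tag{1}$$
Also $\mathbb E\langle\bar X,\bar X'\rangle=G(b)/N_t+(1-1/N_t)\langle\mathbb EX,\mathbb EX'\rangle$. The gain is thus the term through which the dependence between the two groups lowers $\mathbb E\hat I$.

Finally, suppose $Y(0)=\vartheta^\top X$. The matching estimator of the sample average treatment effect on the treated then has mean squared error $\mathbb E\hat I/D$, on average over unit vectors $\vartheta$.

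We abbreviate
$$\ell=\min(D,\log N),\qquad G_*=D(1-N^{-2/D}).$$
Then $G_*\asymp\ell$, and $G_*\sim2\log N$ when $\log N=o(D)$.

## 3 RELATED WORK

Abadie and Imbens (2006) derive the rates at which matching discrepancies shrink in fixed dimension; see also Jin (2026) for optimal matching. Rubin and Thomas (1992) analyse matching under elliptical distributions. The closest lower bound is Theorem 3.1 of Cytrynbaum (2026): every matched-pairs design on $n$ units has worst-case excess variance at least $n^{-2/D}/(2\pi e)$ over linear outcomes. It applies equally to all pairing rules, so it does not measure the cost of a bottleneck. Clivio et al. (2024) and Melnychuk et al. (2024) bound the confounding bias that a representation causes. That bias vanishes for balancing scores, whereas the loss studied here does not.

In dimension reduction, Larsen and Nelson (2017) prove lower bounds for preserving all distances in a worst-case point set. Lui et al. (2018) bound the precision and recall of continuous maps, and Sao (2026) studies neighbour rankings under random projections of Gaussian data. We allow arbitrary measurable maps and ask only for one good neighbour on average.

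Our leading term is familiar from source coding. Suppose a Gaussian source is compressed at rate $R$ and the reconstruction must have the source distribution. The optimal distortion is $2e^{-2R}$ without common randomness, and $2-2\sqrt{1-e^{-2R}}$ with unlimited common randomness (Wagner, 2022, Proposition 1; see also Blau and Michaeli, 2019). The first formula describes matching within the cells of a fixed partition, which is also the setting of lower bounds for locality-sensitive hashing (Motwani et al., 2007). Nearest-neighbour regions overlap, and with enough coordinates they reach the second formula. Our question is how many coordinates are needed to beat the first.

The proofs use the cone argument of Stone (1977), randomised tie-breaking (Devroye et al., 1996), the chaining and packing arguments of Dudley (1967, 1978), and the transport inequality of Talagrand (1996). The last example uses classical Kronecker substitution and a norm-padding device from inner product search (Neyshabur and Srebro, 2015).

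## 4 LIMITS OF NEURAL SCORE MATCHING

The bounds in Sections 4.1 and 4.2 hold whether or not $b$ is balancing.

### 4.1 Bounds On The Pair Distance

The distortion-rate function of a law $\alpha$ is
$$\mathsf D_\alpha(t)=\inf\{\mathbb E|\zeta-\hat\zeta|^2:\ \zeta\sim\alpha,\ I(\zeta;\hat\zeta)\le t\},$$
where $I$ is mutual information. Any rule for choosing among $N$ controls has $\Delta\ge\mathsf D_{P_1}(\log N)$. A narrow score pays such a price twice.

**Proposition 1.** *For every covariate law, every score of width $d$ and every integer $k\ge1$,*
$$\Delta(b)\ge\Big(1-\frac1k\Big)\mathsf D_{P_1}(\log N+\kappa)+\mathsf D_{P'}(\log N+k\kappa).$$

*Proof:* See Appendix A.2. □

When matching achieves balance, so that $P'=P_1$, both terms involve the same function. For Gaussian covariates we need no balance assumption.

**Corollary 1.1.** *For Gaussian covariates and $\kappa\le D$,*
$$\Delta(b)\ge2DN^{-2/D}\big(1-9\sqrt{\kappa/D}\big),\qquad G(b)\le G_*+13\sqrt{\kappa D}.$$

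*Proof:* See Appendix A.2. □

Through (1), this also bounds the sample imbalance and the estimation error from below.

### 4.2 A Dimension-Free Bound On The Gain

Once $D$ exceeds $(\log N)^2$, the remainder in Corollary 1.1 is larger than $G_*$. Our main result removes $D$ from the bound.

**Proposition 2.** *For Gaussian covariates, every score of width $d$ satisfies*
$$G(b)\le2\log N+C\sqrt{\kappa\,(\log N+d\kappa)}.$$

*Proof:* See Appendix A.3. □

For fixed width, the gain is thus at most $(2+o(1))\log N$, both under strict overlap and in the logistic model. This holds whatever the depth, the activations or the width of the other layers.

### 4.3 Optimal Scalar Scores

We now adopt the model of Proposition 6 of Clivio et al., with Gaussian covariates and a linear balancing score.

**Proposition 3.** *Let the covariates be Gaussian and let $e(x)=f(Wx)$, where $W$ has rank $d_0$. Suppose that $\ell\to\infty$ while $d_0$ and $\Lambda$ stay bounded. Then some balancing score of width one satisfies*
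$$G(b)\ge(1-o(1))\,G_*,\qquad\Delta(b)\le2DN^{-2/D}+o(D).$$

*Proof:* See Appendix A.4. □

The score is $b(x)=3q(x)+e(x)$, where the integer $q(x)$ quantises the directions that $W$ ignores. When $\log N=o(D)$, it is enough for $q$ to record the position of the largest coordinate in each of several blocks.

By comparison, a linear balancing score of width $d$ leaves the orthogonal components of $X$ and $X'$ independent. Its gain is at most $2d+3\kappa$, by (9) below.

**Corollary 3.1.** *Under the conditions of Proposition 3, let*
$$d=o(d_*),\qquad d_*=\max\{\ell^2/D,\ \ell^{2/3}\}.$$
*Then the supremum of $G(b)$ over balancing scores of width $d$ is $(1+o(1))G_*$. The same holds over Euclidean balancing scores of width $d$.*

*Proof:* See Appendix A.4. □

## 5 EXAMPLES ABOVE THE THRESHOLD

In this section the covariates are Gaussian and $e\equiv1/2$, so that every score is balancing.

### 5.1 Moderate Dimension

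**Proposition 4.** *Let $D\to\infty$ with $N^{-2/D}\to1-\rho^2$ and $d/D\to\alpha$, where $\rho,\alpha\in(0,1)$. Some Euclidean score of width $d$ satisfies*
$$\liminf G(b)/D\ge(1-\alpha)\rho^2+\alpha\rho .$$

*Proof:* See Appendix A.5. □

Here $G_*/D\to\rho^2<\rho$. So the condition $d=o(d_*)$ cannot be weakened when $D\asymp\log N$.

### 5.2 High Dimension

One might expect $d$ real coordinates to be worth about $d$ covariates, which would put the threshold at $d\asymp\log N$. In fact they can be used to compare nearly $d^2$ covariates.

**Proposition 5.** *Let $C\le d\le\ell$. Some score of width $d$ with two layers satisfies*
$$G(b)\ge c\sqrt{d\,\min\{D,\ d^2/\log d\}},$$
*and some Euclidean score of width $d$ satisfies*
$$G(b)\ge c\sqrt{d\,\min\{D,\ d^{3/2}/\log d\}}.$$

*Proof:* See Appendix A.5. □

Together with Section 4, this gives, for all $C\le d\le\ell$,
$$c\Big(\ell+\sqrt{d\min\{D,d^2/\log d\}}\Big)\le\sup_bG(b)\le C\Big(\ell+\sqrt{d\min\{D,d^2\}}\Big).$$
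In particular, when $\log N=o(D)$, a width of $C\max\{\ell^2/D,\ (\ell^2\log\ell)^{1/3}\}$ suffices to double the best scalar gain. The threshold $d_*$ is therefore correct up to a factor $O((\log\log N)^{1/3})$.

## 6 DISCUSSION AND CONCLUSION

Below the threshold $d_*$, the best attainable gain does not depend on the width to first order. A suitable nonlinearity raises the gain of a narrow layer from $O(d)$ to $G_*$, and no architecture raises it further.

Three limitations remain. 1) For a single Euclidean layer and very large $D$, we only show that the threshold exponent lies between $2/3$ and $4/5$. The threshold $\ell^2/D$ is sharp for such layers when $\log N\le D\le\ell^{6/5}/(\log\ell)^{2/5}$. 2) The score must be fixed before matching. Some restriction of this kind is needed, since an arbitrary function fitted in-sample can memorise pairs. 3) Our constructions establish sharpness for $G$ and $\Delta$ and are not proposed as estimators. They are discontinuous, and we do not claim that they minimise $\hat I$, which also depends on bias and on the reuse of controls.

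## A PROOFS OF THEORETICAL RESULTS

### A.1 Information In A Matched Pair

**Ties.** Give each unit an independent uniform mark $\xi\in[0,1)$, and write $u=(x,\xi)$. We keep the notation $P_t$ for the laws of marked units. The overlap condition extends to them by Fubini's theorem. Define
$$\omega(u,u')=\big(\|b(x)-b(x')\|,\ (\xi'-\xi)\bmod1\big),$$
and order these pairs lexicographically. The match $U'$ of the treated unit $U$ is the almost surely unique control minimising $\omega(U,\cdot)$. This realises uniform tie-breaking.

**Balls.** Let $R$ be the second smallest value of $\omega(U,\cdot)$ among the controls, and put $A=(U,R)$. For $a=(u,r)$, define
$$B(a)=\{u':\omega(u,u')<r\},\qquad\theta(a)=P_1(B(a)).$$
By exchangeability, a fresh control falls in $B(A)$ with probability $2/(N+1)$. Overlap then gives
$$\mathbb E\,\theta(A)\le3\Lambda/N.\tag{2}$$

**Cones.** Give the zero vector its own label. For $v\ne0$, define the label $\lambda(v)\in\mathbb Z^d$ by
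$$\lambda_i(v)=\big\lfloor2\sqrt{d_l}\,v_i/\|v\|\big\rfloor\quad\text{for each coordinate $i$ of layer $l$.}$$
Within layer $l$ we have $\sum_i|\lambda_i|\le3d_l$, which leaves at most $2^{d_l}\binom{4d_l}{d_l}\le32^{d_l}$ possibilities. The number $\gamma$ of labels is therefore at most $32^d+1\le e^{4d}$. Two nonzero vectors with the same label satisfy $\big\|v/\|v\|-v'/\|v'\|\big\|\le1/2$.

**The joint law.** Put $Z=(U',\lambda(b(X)-b(X')))$. For $z=(u',\lambda)$, let
$$S_z=\{a=(u,r):\ u'\in B(a),\ \lambda(b(x)-b(x'))=\lambda\}.$$
Let $Q$ be the joint law of $U$ and the minimum of $\omega(U,\cdot)$ over $N-1$ controls. Let $\nu$ be the product of $P_0$ with counting measure on the labels. Summing over which control is selected shows that
$$(A,Z)\ \text{ has law }\ N\,\mathbf 1\{a\in S_z\}\,Q(da)\,\nu(dz).\tag{3}$$
So $Z$ has $\nu$-density $w(z)=NQ(S_z)$, and given $Z=z$ the law of $A$ is $Q(\cdot\mid S_z)$.

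**Lemma 1.** *Let $A_1,A_2,\dots$ be conditionally independent copies of $A$ given $Z$.*

1. *If $a_1,a_2\in S_z$, then $u_2\in B(a_1)$ or $u_1\in B(a_2)$.*
2. *$\mathrm{KL}(P_1\|P_X)\le\kappa$ and $\mathrm{KL}(P'\|P_X)\le\kappa$.*
3. *$I(Z;A_2\mid A_1)\le\kappa$, and $I(Z;A_1,\dots,A_k)\le\log N+k\kappa$ for every $k\ge1$.*

*Proof.* (1) By symmetry, suppose $\omega(u_2,u')\le\omega(u_1,u')$. Put $v^{(i)}=b(x_i)-b(x')$. These two vectors share a label. If they are nonzero, then
$$\|v^{(1)}-v^{(2)}\|\le\big(\|v^{(1)}\|-\|v^{(2)}\|\big)+\tfrac12\|v^{(2)}\|<\|v^{(1)}\|.$$
If both vanish, then
$$(\xi_2-\xi_1)\bmod1=[(\xi'-\xi_1)\bmod1]-[(\xi'-\xi_2)\bmod1].$$
In either case $\omega(u_1,u_2)\le\omega(u_1,u')<r_1$.

(2) The first marginal of $Q$ is $P_1$. Part 1 therefore gives
$$Q(S)^2\le2\int_S\theta\,dQ\qquad\text{for every measurable }S\subset S_z.\tag{4}$$
Hence $w(z)\le2N\,\mathbb E[\theta(A)\mid Z=z]$, and $\mathbb E\,w(Z)\le6\Lambda$ by (2). Data processing and Jensen's inequality give
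$$\mathrm{KL}(P'\|P_0)\le\mathrm{KL}(P_Z\|\nu/\gamma)=\mathbb E\log(\gamma w(Z))\le\log(6\gamma\Lambda).$$
Both claims now follow from $P_t\le\Lambda P_X$.

(3) By (3), the pair $(A,Z)$ has density at most $N\gamma$ with respect to a product of probability measures. Thus $I(A;Z)\le\log(N\gamma)$.

The event in part 1 has probability one under the law of $(A_1,A_2)$. By (2), it has probability at most $6\Lambda/N$ under the product of their marginals. Thus $I(A_1;A_2)\ge\log(N/(6\Lambda))$.

For $i\ge2$, conditional independence now gives
$$I(Z;A_i\mid A_1,\dots,A_{i-1})=I(Z;A_i)-I(A_1,\dots,A_{i-1};A_i)\le\log(6\gamma\Lambda)\le\kappa.$$
The chain rule finishes the proof. □

From now on, write $\mu(z)=\mathbb E[X\mid Z=z]$.

### A.2 The Pair Distance

*Proof of Proposition 1.* Let $\bar X_k$ be the average of the covariates in $A_1,\dots,A_k$, and let $v=\mathbb E|X-\mu(Z)|^2$. Since $X'$ is a function of $Z$,
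$$\Delta(b)=v+\mathbb E|\mu(Z)-X'|^2,\qquad\mathbb E|\bar X_k-X'|^2=v/k+\mathbb E|\mu(Z)-X'|^2.$$
Therefore $\Delta(b)=(1-1/k)v+\mathbb E|\bar X_k-X'|^2$. Lemma 1 gives $I(X;\mu(Z))\le\log N+\kappa$ and $I(X';\bar X_k)\le\log N+k\kappa$. The claim follows from the definition of $\mathsf D$. □

For a random vector $\zeta\in\mathbb R^D$ and a random variable $V$, define
$$\mathcal K(\zeta)=\mathrm{KL}(P_\zeta\|\Gamma),\qquad\mathcal K(\zeta\mid V)=\mathbb E\,\mathrm{KL}(P_{\zeta|V}\|\Gamma)=\mathcal K(\zeta)+I(\zeta;V).$$
We need the following standard facts.

**Lemma 2.** *Write $\mathbb E|\zeta|^2=D(1+y)$ and $\mathbb E|\zeta-\mathbb E[\zeta\mid V]|^2=D\sigma^2$. Then*
$$\log\sigma^2\ge y-2\mathcal K(\zeta\mid V)/D,\tag{5}$$
$$\mathbb E\,|\mathbb E[\zeta\mid V]|^2\le2\mathcal K(\zeta\mid V),\tag{6}$$
$$-2\sqrt{D\mathcal K(\zeta)}\le Dy\le2\sqrt{D\mathcal K(\zeta)}+2\mathcal K(\zeta).\tag{7}$$

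*Proof.* Gaussians maximise differential entropy $h$ at a given variance. So $h(\zeta\mid V)\le\frac D2\log(2\pi e\sigma^2)$, which is (5). Inserting $\log\sigma^2\le\sigma^2-1$ gives (6).

For constant $V$ we have $\sigma^2\le1+y$. Then (5) gives $y-\log(1+y)\le s^2/2$, where $s=2\sqrt{\mathcal K(\zeta)/D}$. This forces $-s\le y\le s+s^2/2$, which is (7). □

*Proof of Corollary 1.1.* Put $s=\sqrt{\kappa/D}\le1$. For $\alpha\in\{P_1,P'\}$, Lemmas 1 and 2 give
$$\mathsf D_\alpha(t)\ge D\exp(-2s-2s^2-2t/D).$$
Take $k=\lceil1/s\rceil$, so that $k\kappa/D\le2s$. Proposition 1 yields
$$\Delta(b)\ge(2-s)DN^{-2/D}e^{-8s}\ge2DN^{-2/D}(1-9s).$$
By (7), both $\mathbb E|X|^2$ and $\mathbb E|X'|^2$ are at most $D(1+4s)$. The bound on the gain follows from $2G=\mathbb E|X|^2+\mathbb E|X'|^2-\Delta$. □

### A.3 The Dimension-Free Bound

We first show that $Z$ can be replaced by a variable with about $Ne^{O(d\kappa)}$ values.

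**Lemma 3.** *Let the covariates be Gaussian, let $0<\delta\le1/2$, and put $H_\delta=\log N+d\kappa+d\log(1/\delta)$. There is a function $V$ of $Z$ with at most $e^{CH_\delta}$ values such that*
$$\mathbb E\,|\mu(Z)-\mathbb E[X\mid V]|^2\le C\delta H_\delta.$$

*Proof.* **Truncation.** Set
$$t=\frac{3\Lambda}{N\delta^2},\qquad q=\frac{\delta}{2\gamma N},\qquad S_z^t=S_z\cap\{\theta\le t\}.$$
By (4), $Q(S_z^t)\le2t$ for every $z$. Call $z$ *good* if
$$Q(S_z^t)\ge(1-\delta)Q(S_z)\quad\text{and}\quad w(z)\ge\delta/\gamma.$$
The first condition fails with probability at most $\delta$, by (2) and two applications of Markov's inequality. So does the second, because $\nu$ has total mass $\gamma$. Every good $z$ has $Q(S_z^t)\ge q$.

**Localisation.** Let $\mathcal Z$ be a finite set of good values such that $Q(S^t_z\triangle S^t_{z'})>\delta q$ for all distinct $z,z'\in\mathcal Z$. For $a=(u,r)$, put $\mathcal Z_a=\{z\in\mathcal Z:a\in S_z^t\}$.

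Suppose $\mathcal Z_a$ is nonempty, so that $\theta(a)\le t$. By Lemma 1(1), every $S^t_z$ with $z\in\mathcal Z_a$ lies in
$$F_a=\{a_2:u_2\in B(a)\}\ \cup\ \bigcup_\lambda S^t_{(u,\lambda)}.$$
We have $Q(F_a)\le t+2\gamma t\le3\gamma t$. Under $Q(\cdot\mid F_a)$, the symmetric difference of any two of these sets therefore has probability at least
$$\varepsilon=\frac{\delta q}{3\gamma t}=\frac{\delta^4}{18\gamma^2\Lambda}.$$
If $|\mathcal Z_a|\ge2$, draw $n=\lceil2\varepsilon^{-1}\log|\mathcal Z_a|\rceil$ points from $Q(\cdot\mid F_a)$. By a union bound, with positive probability the sets have distinct traces on these points.

**Counting traces.** Fix a label $\lambda$ and a point $((x,\xi),(r_1,r_2))$, and write $v=b(x)-b(x')$. Whether this point belongs to $S^t_{(u',\lambda)}$ is determined by the signs of the following quantities:

- $|v_l|^2-r_1^2$ and $|v_l|^2-|v_{l'}|^2$, for layers $l,l'$;
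- $v_i$ and $4d_lv_i^2-j^2|v_{l'}|^2$, for coordinates $i$ of layer $l$, layers $l'$, and $j\in\{\lambda_i,\lambda_i+1\}$;
- $\xi'-\xi$, $\ \xi'-\xi-r_2$ and $\xi'-\xi+1-r_2$.

These are at most $Cd^2$ polynomials of degree at most two in $(b(x'),\xi')\in\mathbb R^{d+1}$. Any $s\geq d+1$ such polynomials have at most $(100s/(d+1))^{d+1}$ sign patterns (Matoušek, 2002, Theorem 6.2.1).

It follows that $|\mathcal Z_a|\le\gamma(Cd^2n)^{d+1}$. Solving this inequality for $\log|\mathcal Z_a|$ gives
$$\log|\mathcal Z_a|\le Cd\log(2d/\varepsilon)\le Cd\big(\kappa+\log(1/\delta)\big).$$
Since $q|\mathcal Z|\le\int|\mathcal Z_a|\,Q(da)$, we obtain $\log|\mathcal Z|\le CH_\delta$.

**Approximation.** Take $\mathcal Z$ maximal. Send each good $z$ to the first $\tilde z\in\mathcal Z$ with $Q(S^t_z\triangle S^t_{\tilde z})\le\delta q$, and send all other $z$ to one extra symbol. This defines $V$.

For good $z$, let $\alpha$ and $\tilde\alpha$ be the laws of $X$ given $z$ and given $\tilde z$. Their total variation distance is at most $3\delta$: each truncation costs $\delta$, and so does the passage between the truncated sets. Both laws are at most $(N\gamma\Lambda/\delta)\Gamma$.

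Let $\vartheta$ be a unit vector. Since $\int e^{\langle\vartheta,x\rangle^2/4}d\Gamma=\sqrt2$, Jensen's inequality bounds the second moment of $\langle\vartheta,x\rangle$ by $CH_\delta$ under either law. By Cauchy–Schwarz,
$$\langle\vartheta,\mu(z)-\mu(\tilde z)\rangle^2\le\int d|\alpha-\tilde\alpha|\cdot\int\langle\vartheta,x\rangle^2d(\alpha+\tilde\alpha)\le C\delta H_\delta.$$

For the remaining $z$, approximate $\mu(z)$ by zero. By (6), $|\mu(z)|^2\le2\log(N\Lambda/w(z))$. Also $\mathbb E[1/w(Z)]\le\gamma$. Applying Jensen's inequality on the bad event, whose probability is some $p\le2\delta$, gives
$$\mathbb E\big[|\mu(Z)|^2;\ Z\text{ not good}\big]\le2p\log(N\Lambda\gamma/p)\le C\delta H_\delta.$$
Finally, $\mathbb E[X\mid V]$ is the best $L^2$ approximation of $\mu(Z)$ by a function of $V$. □

*Proof of Proposition 2.* Write $\|\cdot\|_2$ for the $L^2$ norm of a random vector, and put $H=\log N+d\kappa$.

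**Chaining.** Apply Lemma 3 with $\delta_j=2^{-j}H^{-2}$ for $j\ge0$, obtaining $V_j$ and $\mu_j=\mathbb E[X\mid V_j]$. Since $d\le\sqrt H$, we have $H_{\delta_j}\le C(j+1)H$. By (6) and Lemma 1(2),
$$|\mathbb E\langle\mu_{j+1}-\mu_j,X'\rangle|\le\|\mu_{j+1}-\mu_j\|_2\,\|\mathbb E[X'\mid V_j,V_{j+1}]\|_2\le C\sqrt{\delta_j}\,(j+1)H.$$
These bounds sum to a universal constant. Moreover, $\mu_j\to\mu(Z)$ in $L^2$ and $G(b)=\mathbb E\langle\mu(Z),X'\rangle$. With $\beta=\mathbb E[X'\mid V_0]$, we conclude that
$$G(b)\le\mathbb E\langle\mu_0,X'\rangle+C=\mathbb E\langle X,\beta\rangle+C,\qquad\|\beta\|_2^2\le CH.\tag{8}$$

**Transport.** Take $A_2=A$ in Lemma 1, so that $X$ is part of $A_2$. Then
$$\mathcal K(X\mid A_1)\le\kappa+I(Z;A_1)\le\log N+2\kappa.$$
Talagrand's inequality states that any law $\alpha$ can be coupled with $\Gamma$ at mean squared distance at most $2\,\mathrm{KL}(\alpha\|\Gamma)$. Apply it to the law of $X$ given $A_1$, choosing optimal couplings measurably (Villani, 2009, Corollary 5.22).

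This yields a vector $g\sim\Gamma$ that is independent of $A_1$ and satisfies
$$\|X-g\|_2^2\le2(\log N+2\kappa).$$
We draw $g$ given $(X,A_1)$, independently of everything else. It remains to bound the two terms of $\mathbb E\langle X,\beta\rangle=\mathbb E\langle g,\beta\rangle+\mathbb E\langle X-g,\beta\rangle$.

**The first term.** Since $g$ is independent of $A_1$,
$$I(g;Z)\le I(g;Z\mid A_1)\le I(A_2;Z\mid A_1)\le\kappa.$$
The vector $\beta$ is a function of $Z$, so (6) and (8) give
$$\mathbb E\langle g,\beta\rangle\le\|\mathbb E[g\mid Z]\|_2\,\|\beta\|_2\le C\sqrt{\kappa H}.$$

**The second term.** Draw $X''$ from the law of $X'$ given $V_0$, independently of everything else. Then $X''\sim P'$, and
$$\mathbb E[\beta\mid A_1,A_2,g]=\mathbb E[X''\mid A_1,A_2].$$
By Lemma 1, $\mathcal K(X''\mid A_1,A_2)\le\kappa+I(Z;A_1,A_2)\le\log N+3\kappa$. Hence, by (6),
$$\mathbb E\langle X-g,\beta\rangle\le\|X-g\|_2\,\|\mathbb E[X''\mid A_1,A_2]\|_2\le2\log N+6\kappa.$$
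Substituting both bounds in (8) proves the claim, since $1\le\kappa\le\sqrt{\kappa H}$. □

### A.4 Scalar Scores

*Proof of Proposition 3.* Split $x=x^\parallel+x^\perp$, with $x^\parallel$ in the row space of $W$. Under both $P_0$ and $P_1$, the component $x^\perp$ is standard Gaussian in dimension $n=D-d_0$ and is independent of $x^\parallel$.

Let $q$ quantise $x^\perp$ into cells $1,\dots,M$, with probabilities $p_i$ and centroids $c_i$. Put
$$b(x)=3q(x^\perp)+e(x).$$
The fractional part of $b$ is $e$, so $b$ is balancing. Applying (7) in dimension $d_0$, together with Lemma 1(2), gives
$$|\mathbb E\langle X^\parallel,X'^\parallel\rangle|\le2d_0+3\kappa.\tag{9}$$

**Reduction to centroids.** Let $J$ and $J'$ be the cells of $X$ and $X'$. Matching depends on the orthogonal components only through their cells, so $\mathbb E\langle X^\perp,X'^\perp\rangle=\mathbb E\langle c_J,c_{J'}\rangle$. We have $J=J'$ unless cell $J$ contains no control, an event of probability $\sum_ip_i(1-p_i)^N\le M/N$.

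By (6), $|c_i|^2\le2\log(1/p_i)$. So both $\mathbb Ee^{|c_J|^2/2}$ and $\mathbb Ee^{|c_{J'}|^2/2}$ are at most $NM$. Jensen's inequality on the event $J\ne J'$ now gives
$$\mathbb E\langle c_J,c_{J'}\rangle\ge\mathbb E|c_J|^2-16(M/N)\log N.\tag{10}$$
Take $M=\lfloor N/\log^2N\rfloor$.

**Choice of quantiser.** We need $\mathbb E|c_J|^2\ge(1-o(1))G_*$. By passing to subsequences, we may assume that $(\log N)/D$ converges in $[0,\infty]$.

If the limit is positive, we use Shannon's theorem (Cover and Thomas, 2006, Chapter 10). For each fixed $r>0$, it provides quantisers of $\mathcal N(0,I_n)$ with at most $e^{nr}$ cells and mean squared error $n(e^{-2r}+o(1))$. They satisfy $\mathbb E|c_J|^2\ge n(1-e^{-2r}-o(1))$. Let $r$ increase to the limit.

If the limit is zero, fix $s\geq2$ and form $\lfloor\log M/\log s\rfloor$ disjoint blocks of $s$ coordinates. Let $q$ record where the maximum lies in each block. Each block contributes to $|c_J|^2$ at least the squared expected maximum of $s$ standard Gaussians. This is $(2-o(1))\log s$ as $s\to\infty$. Letting $s$ grow slowly gives $(2-o(1))\log N$.

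This proves the bound on $G$. By (7), $\Delta\le2D+C\sqrt D-2G$ with $C$ depending only on $\Lambda$, which gives the bound on $\Delta$. □

*Proof of Corollary 3.1.* For the lower bound, pad the scalar score with zeros. For the upper bound, note that $\kappa\asymp d$ and distinguish two cases.

If $d_*=\ell^2/D$, then $\sqrt{\kappa D}=o(\ell)$, and Corollary 1.1 applies. Otherwise $D\ge\ell^{4/3}$, so $\ell=\log N=o(D)$ and $G_*\sim2\log N$. The remainder in Proposition 2 is then $O(\sqrt{d\ell}+d^{3/2})=o(\ell)$. □

### A.5 Scores Above The Threshold

*Proof of Proposition 4.* Write $x=(y,z)$ with $z\in\mathbb R^{d-1}$. Let $q$ be a Shannon quantiser of $y$ with $M=\lfloor N^{1-\alpha}\rfloor$ cells, and put
$$b(x)=(3q(y),\ z/|z|).$$
Controls in the treated unit's cell are always preferred. As in (10), the $y$ coordinates contribute at least $((1-\alpha)\rho^2-o(1))D$ to the gain.

With probability at least $1-1/D$, the treated unit's cell has mass at least $1/(MD)$. With probability tending to one it therefore holds at least
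$$N^{\alpha-o(1)}=(1-\rho^2)^{-d/2+o(d)}$$
controls. A spherical cap of cosine $\rho'\in(0,1)$ has measure $(1-\rho'^2)^{d/2+o(d)}$. So for every $\rho'<\rho$, the selected cosine exceeds $\rho'$ with probability tending to one. The norms $|z|$ are independent of the selection, so the $z$ coordinates contribute at least $(\rho-o(1))d$. □

*Proof of Proposition 5.* We pack $m$ signs into $p$ integers, so that one inner product of integers reveals the inner product of all the signs. We then arrange for a treated unit to choose among exponentially many almost equidistant controls.

**Parameters.** By greedy packing, there is a set $\mathcal S$ of unit vectors in $\mathbb R^{\lfloor d/4\rfloor}$ with pairwise distances at least $6/5$ and $|\mathcal S|\ge K^2$. Here $K=e^{c_0d}$ for a universal $c_0\in(0,1)$. Since $d\le\log N$, the integer $M=\lfloor N/K\rfloor$ satisfies $K\le N/M\le2K$.

Take $p=\lfloor d/8\rfloor$ in the two-layer case and $p=\lfloor\sqrt d/2\rfloor$ in the Euclidean case. Put
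$$n=\min\{\lfloor c_1d/\log d\rfloor,\ \lfloor(D-1)/p\rfloor\},\qquad m=pn,\qquad B=2m+1.$$
For small $c_1$ and large $d$,
$$d/2\le m\le d^2,\qquad m\asymp\min\{D,\ pd/\log d\},\qquad B^{2n}\le K^{1/3}.$$
It suffices to construct a score with gain at least $c\sqrt{md}$.

A sum of $m$ independent uniform signs is at least $h=c_2\sqrt{md}$ with probability at least $K^{-1/3}$. To see this, split the sum into $\lfloor c_0d/9\rfloor$ nearly equal blocks. By the Paley–Zygmund inequality, a block of size $s$ has sum at least $\sqrt s/2$ with probability at least $3/32>e^{-3}$.

**Encoding.** Arrange the signs of the first $m$ covariates as $\sigma\in\{\pm1\}^{p\times n}$. For $i\le p$, put
$$u_i(\sigma)=\sum_{j=1}^n\sigma_{ij}B^{j-1},\qquad v_i(\sigma)=\sum_{j=1}^n\sigma_{ij}B^{n-j}.$$
Then
$$\langle u(\sigma),v(\sigma')\rangle=\sum_{s=0}^{2n-2}a_sB^s,\qquad|a_s|\le m,\qquad a_{n-1}=\langle\sigma,\sigma'\rangle.$$
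This integer takes at most $B^{2n}$ values. It determines its digits $a_s$, because $B=2m+1$.

By the pigeonhole principle, each $\sigma$ therefore has a target $\tau(\sigma)$ whose middle digit $a_{n-1}$ is at least $h$ and which satisfies
$$\mathbb P_{\sigma'}\big(\langle u(\sigma),v(\sigma')\rangle=\tau(\sigma)\big)\ge K^{-2/3}.$$
Write $\tilde u=(u,-\tau)$ and $\tilde v=(v,1)$. Then
$$\langle\tilde u(\sigma),\tilde v(\sigma')\rangle=0\quad\Longrightarrow\quad\langle\sigma,\sigma'\rangle\ge h.\tag{11}$$

**The score.** Use $|x_D|$ to generate two independent variables. The first is a uniform group $J\in\{1,\dots,M\}$. The second is a position $s$, which is $0$ with a small constant probability $\eta$ and is otherwise uniform on $\mathcal S$.

Let $F$ exceed all values of $|\tilde u|^2$ and $|\tilde v|^2$. Define vectors of norm $F$ by
$$\phi_\pm=\begin{cases}\big(\pm\tilde u,\ \sqrt{F^2-|\tilde u|^2},\ 0\big),&s\ne0,\\[2pt]\big(\tilde v,\ 0,\ \sqrt{F^2-|\tilde v|^2}\big),&s=0.\end{cases}$$
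The two layers are $b_\pm=(3J,\ s,\ \phi_\pm/(4F))$. For the Euclidean score, use $b_-$ alone, with $\tilde u\otimes\tilde u$ and $\tilde v\otimes\tilde v$ in place of $\tilde u$ and $\tilde v$. In both cases the width is at most $d$ for large $d$, and we pad with zeros.

Distances are below $3$ within a group and at least $3$ between groups. Consider a treated unit with $s\ne0$ and the controls in its group. Those at another nonzero position lie at distance at least $6/5$. Those at position $0$ lie at distance at most $\sqrt{5}/2<6/5$, and for them
$$\max_\pm|\phi_\pm-\phi'_\pm|^2=2F^2+2\,|\langle\tilde u(\sigma),\tilde v(\sigma')\rangle|.$$
In the Euclidean case the corresponding quantity is $2F^2+2\langle\tilde u(\sigma),\tilde v(\sigma')\rangle^2$.

Let $\Sigma=\langle\sigma,\sigma'\rangle$ for the matched pair. By (11), we have $\Sigma\ge h$ whenever all of the following hold:

- the treated unit has $s\ne0$;
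- no control shares both its group and its position;
- some control in its group has position $0$ and satisfies $\langle\tilde u,\tilde v\rangle=0$.

The probability that one of these fails is at most $\eta+2/K+e^{-\eta K^{1/3}}$, which is at most $2\eta$ for large $d$.

**The gain.** If the treated unit's group contains a control, then the match lies in that group. In that case
$$e^{\Sigma^2/(4m)}\le\sum_{j:\,J_j=J}e^{\langle\sigma,\sigma_j\rangle^2/(4m)},$$
and the right side has mean at most $2\sqrt2K$. The group contains no control with probability at most $e^{-K}$. Jensen's inequality gives
$$\mathbb E\Sigma^2\le4m\log(4K)+m^2e^{-K}\le Cmd,$$
where $C$ does not depend on $\eta$. For a small enough universal $\eta$, Cauchy–Schwarz then gives
$$\mathbb E\Sigma\ge(1-2\eta)h-\sqrt{2\eta Cmd}\ge h/2.$$

The magnitudes of the first $m$ covariates and the signs of all the others are independent of the selection. Hence $G(b)=(2/\pi)\,\mathbb E\Sigma\ge c\sqrt{md}$. □
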